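# LTL$_f$ Synthesis for Counting Hierarchies of Goals and Environments: Optimal Guarantees Are Finite-State, Optimal Adaptation Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LTL$_f$ synthesis in nondeterministic planning domains when both the goal and the environment have infinitely many tiers. The tiers are generated by counting events detected by LTL$_f$ formulas. The $k$-th environment tier allows $k$ faults, which the environment is never forced to commit, and the $\ell$-th goal tier allows $\ell$ penalties. A strategy guarantees some penalty bound in each environment tier, and we compare these guarantees lexicographically, fewer faults first. We prove three results. (*i*) The optimal guarantee, as a function of $k$, is eventually infinite or has ultimately periodic increments, and one can compute a finite-state strategy that attains it for all $k$. (*ii*) Adaptive strategies, which optimize again after every step subject to the guarantees already given, always exist, but in one fixed domain none of them is computable. (*iii*) Computability is restored if, after the initial optimization, we require only Pareto optimality at every history.

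## 1 Introduction

Synthesis for Linear Temporal Logic on finite traces (LTL$_f$) produces a strategy that achieves a given goal in a given model of the environment (De Giacomo and Vardi 2015). A designer is rarely sure of either input, and two lines of work replace one of them by a hierarchy.

For environments, Aminof et al. (2021) consider a chain of increasingly nondeterministic models. The agent does its best for the first model, then for the second, and so on. For LTL$_f$, the overhead is linear in the number of models (Aminof et al. 2024). For goals, De Giacomo, Parretti, and Zhu (2025) consider a chain of increasingly demanding objectives. Their *adaptive* strategies raise the enforced objective as soon as the execution permits it. Related forms of runtime improvement appear in (Nayak, Neider, and Zimmermann 2022; Cao et al. 2026).

De Giacomo, Parretti, and Zhu propose combining the two hierarchies as future work, so that the agent achieves less when the environment is worse. This is the problem of *graceful degradation*. Existing multi-tier frameworks let the designer pair finitely many models with goals (D'Ippolito et al. 2014; Ciolek et al. 2020). We want the synthesizer to find the best pairing, and we do not want the hierarchies to end at an arbitrary last tier.

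Counting gives natural hierarchies without a last tier. As in fault-tolerant planning (Jensen, Veloso, and Bryant 2004), our $k$-th environment commits at most $k$ faults. Our $\ell$-th goal is to complete the task with at most $\ell$ penalties. Every strategy then has a *profile*, which maps each environment tier to the best goal tier that the strategy enforces in it.

The closest results optimize a single number. Bloem et al. (2009) minimize the ratio of system errors to environment errors. Neider, Weinert, and Zimmermann (2020) maximize the number of disturbances that a Boolean objective survives. They also exhibit a trade-off between resilience and quality, and leave its study to future work. We optimize the whole profile, in the order of priority of Aminof et al. (2021). Assuming that the environment can always avoid a fault, we prove the following.

- **The optimal guarantee is finite-state** (Theorem 2). The lexicographically least profile is eventually infinite or has ultimately periodic increments. It can be computed, together with a finite-state strategy that attains it in all tiers at once.
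- **Optimal adaptation is uncomputable** (Theorems 1 and 4). Strategies that optimize again after every step, without withdrawing an earlier guarantee, always exist. In one fixed domain with a reachability objective, none of them is computable.
- **Pareto-optimal adaptation is computable** (Theorem 3). There is always a computable strategy that is optimal initially and whose guarantee, at every history, cannot be improved in one tier without a loss in another.

The first result does not reduce to optimizing a ratio, because the lexicographic order accepts any loss at $k+1$ faults for a gain at $k$. Moreover, different branches of an execution interact through their common bound, and their distances from it can grow without limit. We show that these distances cannot be used as counters: the optimal profile never rises far and then falls far relative to certain lines. An earlier guarantee adds a ceiling, and we show that this suffices to simulate a counter machine.

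## 2 Preliminaries

We write $\mathbb N_\infty=\mathbb N\cup\{\infty\}$. On vectors and sequences, $\le$ is the pointwise order and $\le_{\rm lex}$ is the lexicographic order.

**LTL$_f$.** Formulas are built from atoms with Boolean connectives, Next and Until, and are evaluated on finite nonempty traces. Every formula can be translated into a DFA (De Giacomo and Vardi 2013).

**Nondeterministic Planning Domains.** A domain $\mathcal P$ has finitely many states, which are valuations of fluents, and an initial state. In each state the agent has a finite nonempty set of actions. For each action the environment has a finite nonempty set of reactions, which lead to distinct successor states. A *history* is a finite legal trace. A *strategy* $\sigma$ maps each history to a legal action or to the decision to stop. A *play* of $\sigma$ is a maximal legal trace consistent with $\sigma$. Formulas are evaluated on the sequence of states.

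**Games on Graphs.** We use three known results on finite turn-based games with integer weights.

- **(G1)** Suppose the agent must reach a target at least total cost, and costs are nonnegative. Then the values and a memoryless optimal strategy are computable in polynomial time (Khachiyan et al. 2008).
- **(G2)** Mean-payoff games have rational values, and each player has a memoryless strategy that is optimal from all states (Ehrenfeucht and Mycielski 1979; Zwick and Paterson 1996).
- **(G3)** In an energy game, the least initial credit that lets the agent keep the running sum nonnegative forever is computable (Brim et al. 2011).

## 3 Counting Hierarchies

**Definition 1 (Counting Specification).** A counting specification $\Psi$ for $\mathcal P$ consists of the following LTL$_f$ formulas:

- a multi-tier goal $\langle\varphi_1,\dots,\varphi_n\rangle$, in which each objective implies the previous one on histories of $\mathcal P$;
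- a *fault monitor* $\psi$;
- a finite list of *penalty monitors*.

A step of a trace is a *fault* if the prefix ending with that step satisfies $\psi$. The *cost* of the step is the number of penalty monitors that this prefix satisfies. We require faults to be *avoidable*: after every history and legal action, some reaction is not a fault.

A play has cost $\infty$ if it is infinite or violates $\varphi_1$. Otherwise, its cost is the sum of its step costs plus the number of objectives $\varphi_i$ that it violates.

*Goal tier* $\ell$ consists of the plays of cost at most $\ell$. *Environment tier* $k$ consists of the environment strategies that never commit more than $k$ faults. Since faults are avoidable, the plays of $\sigma$ against tier $k$ are exactly its plays with at most $k$ faults.

**Definition 2 (Profile).** Let $h$ be a history consistent with $\sigma$. The profile of $\sigma$ at $h$ is the function $p_{\sigma,h}:\mathbb N\to\mathbb N_\infty$ given by
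$$p_{\sigma,h}(k)=\sup\{\mathrm{cost}(\tau):\tau\text{ is a play of }\sigma\text{ that extends }h\text{ and has at most }k\text{ faults}\},$$
where $\sup\emptyset=0$. A profile at $h$ is *minimal* if no different profile at $h$ lies pointwise below it.

## 4 LTL$_f$ Adaptive Synthesis for Counting Hierarchies

A strategy is *optimal* if its profile at the initial history is lexicographically least.

Optimality constrains only the worst cases. An agent should also improve its guarantee when the execution goes well, while honoring what it has already guaranteed. Let $h^-$ be $h$ without its last step. We call $p_{\sigma,h^-}$ the *promise* at $h$. Switching from $\sigma$ to $\sigma'$ at $h$ preserves the guarantees at all proper prefixes of $h$ exactly when $p_{\sigma',h}\le p_{\sigma,h^-}$.

**Definition 3 (Adaptive Strategy).** An optimal strategy $\sigma$ is *adaptive* if, for every noninitial history $h$ consistent with $\sigma$ and every strategy $\sigma'$ consistent with $h$,
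$$p_{\sigma',h}\le p_{\sigma,h^-}\quad\text{implies}\quad p_{\sigma,h}\le_{\rm lex}p_{\sigma',h}.$$

**Definition 4 (Pareto-Adaptive Strategy).** An optimal strategy $\sigma$ is *Pareto-adaptive* if $p_{\sigma,h}$ is minimal at every history $h$ consistent with $\sigma$.

Every adaptive strategy is Pareto-adaptive. Without faults and penalty monitors, both definitions say that the strategy always enforces the highest enforceable objective. These are Properties 1 and 3 of De Giacomo, Parretti, and Zhu (2025).

We do not impose their Property 2, which keeps unenforceable objectives attainable. Its analogue in graph games can be incompatible with worst-case optimality (Brenguier et al. 2016). Our negative result applies to every strengthening of Definition 3.

**Theorem 1.** *Every domain with a counting specification has an adaptive strategy.*

We prove Theorem 1 in Section 6.

## 5 Illustration Example

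A robot delivers a parcel. A fault is a blocked passage, and penalties measure battery use. A dispatcher first assigns parcel A or parcel B, and neither choice is a fault. The robot then commits to a route.

| Route | Available for | Worst cost with $k$ faults |
|---|---|---|
| perimeter | A and B | $4+k$ |
| lobby | B | $2+3k$ |
| courtyard | B | $3+k$ |
| tunnel | B | $4$ |

The optimal profile is $4+k$. Suppose that the dispatcher assigns B. Optimizing from scratch would select the lobby, but this breaks the promise for two faults, since $8>6$. The perimeter keeps the promise, but wastes the favorable assignment. The courtyard and the tunnel both give Pareto-adaptive strategies. Only the courtyard gives an adaptive one.

## 6 Building Blocks

**Arena.** The *arena* is the reachable product of $\mathcal P$ with the DFAs of all formulas in $\Psi$. Its initial state is $v_0$. Each transition has a cost and may be a fault, and each state has a stopping cost in $\mathbb N_\infty$.

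A profile *at a state* $v$ counts faults and costs starting from $v$. A *bound* is a nondecreasing function $g:\mathbb N\to\mathbb N_\infty$. It is *realizable* at $v$ if some profile at $v$ lies below it. The *increments* of a bound with $g(0)<\infty$ are the numbers $g(k)-g(k-1)$ for those $k\ge1$ with $g(k)<\infty$. They form a finite or infinite word over $\mathbb N$.

If $h$ ends in $v$ and has $f$ faults and total step cost $c$, then a promise $\pi$ at $h$ corresponds to the bound $k\mapsto\pi(f+k)-c$ at $v$. We move freely between the two views.

**Round Games.** We group the steps between two faults into one round. A *round game* $\mathcal G$ has a finite state set $V$, and each state has a finite, possibly empty, set of *moves*. A move $a$ has an *exit cost* $e(a)\in\mathbb N$ and a finite nonempty set $S(a)\subseteq\mathbb N\times V$ of *edges*. In each round the agent picks a move. The environment then picks an edge $(c,v')$ of that move, which costs $c$ and leads to $v'$.

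Let $w$ be a finite or infinite word over $\mathbb N$. The *credit* $\mathrm{cr}(w)(v)$ is the least $s\in\mathbb N$, or $\infty$ if there is none, for which the agent can ensure the following from $v$. For every finite $j\le|w|$, after $j$ edges of costs $c_1,\dots,c_j$, it picks a move $a$ with
$$c_1+\dots+c_j+e(a)\le s+w_1+\dots+w_j .$$
For the empty word, $\mathrm{cr}(\varepsilon)(v)=\min_a e(a)$. For a letter $d$ we have $\mathrm{cr}(dw)=T_d(\mathrm{cr}(w))$, where
$$T_d(s)(v)=\min_{a}\ \max\Big\{e(a),\ \max_{(c,v')\in S(a)}\big(c+s(v')-d\big)\Big\}.$$
Here $a$ ranges over the moves at $v$, and $\min\emptyset=\infty$. For a finite word $x$, we write $T_x$ for the corresponding composition. These operators are monotone, and extending a word cannot decrease its credit.

For infinite $w$ we have
$$\mathrm{cr}(w)=\sup_j\ \mathrm{cr}(w_1\cdots w_j).\tag{1}$$
Indeed, each $T_d$ commutes with increasing limits. So the vectors $s_i=\sup_j\mathrm{cr}(w_{i+1}\cdots w_j)$ satisfy $s_i=T_{w_{i+1}}(s_{i+1})$. Playing a minimizing move in each round shows that credit $s_0$ suffices.

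The arena induces a round game on its states and one additional sink. A move at $v$ is a memoryless strategy all of whose fault-free plays from $v$ have finite cost. Its exit cost is the largest of these costs. It has an edge $(c,v')$ for each consistent path of cost $c$ from $v$ to $v'$ whose last step is its only fault. To keep edge sets nonempty, every move also has an edge of cost 0 to the sink. The sink has a single move, with exit cost 0 and a self-loop of cost 0.

**Lemma 1.** *A bound $g$ with $g(0)<\infty$ and increments $w$ is realizable at $v$ iff $\mathrm{cr}(w)(v)\le g(0)$.*

*Proof.* A strategy in the round game yields one in the arena: follow the selected move until the next fault. This proves the "if" direction.

For the converse, let $s_w(v)$ be the least initial value for which the bound with increments $w$ is realizable at $v$. The vector $s_\varepsilon$ is the value of the arena with all fault transitions removed. By (G1), it equals $\mathrm{cr}(\varepsilon)$.

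The vector $s_{dw}$ is the value of the game that ends when the agent stops or the first fault occurs, where a fault leading to $v'$ incurs the final payment $s_w(v')-d$. Adding $d$ to all final payments makes (G1) applicable. Hence memoryless strategies suffice, and $s_{dw}=T_d(s_w)$.

Thus $s_w=\mathrm{cr}(w)$ for finite $w$. For infinite $w$, apply this to all prefixes and use (1). ∎

**Lemma 2.** *Below every bound $g$ realizable at $v$ there is a lexicographically least profile, and this profile is minimal.*

*Proof.* Define $q(k)$ recursively as the least value at $k$ of a profile below $g$ that agrees with $q$ before $k$. Every finite prefix of $q$ is a prefix of a profile. So $q$ is a bound, and it is realizable by Lemma 1 and (1). By construction, every profile below $g$ is lexicographically at least $q$. In particular, every profile below $q$ equals $q$. ∎

**Revising a Strategy.** A *revision rule* takes a state $v$ and a bound $g$ realizable at $v$. It returns a minimal profile below $g$ and a strategy with that profile.

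Given a rule, we define a strategy $\sigma$ that starts by following an optimal strategy. After each step, it applies the rule to the profile selected at the previous history. It adopts the returned strategy, unless the selected profile is unchanged. Let $\pi_h$ be the profile selected at $h$. Here profiles are compared as in Definition 2, counting faults and costs from the initial history.

**Lemma 3.** *For every history $h$ consistent with $\sigma$, we have $p_{\sigma,h}=\pi_h$.*

*Proof.* Inductively, the strategy followed at $h$ has profile $\pi_h$. Indeed, the previous strategy realizes $\pi_{h^-}$ at $h$, so the rule is applicable. If $\pi_h=\pi_{h^-}$, then that strategy has profile $\pi_h$ by minimality. Note also that the selected profiles never increase along a play.

Consider a play of $\sigma$ through $h$ with at most $k$ faults, where $\pi_h(k)<\infty$. If the play is finite, it is a play of the last adopted strategy, so it costs at most $\pi_h(k)$.

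Suppose it is infinite. Since faults are avoidable, each of its prefixes has step cost at most $\pi_h(k)$. So from some point on there are no faults and no costs. Some state then recurs infinitely often, and the same profiles are available at all these visits. By minimality, the selected profile is constant from the first such visit on. The strategy is therefore never changed again. It has an infinite play with at most $k$ faults, which contradicts $\pi_h(k)<\infty$.

Hence $p_{\sigma,h}\le\pi_h$, and minimality gives equality. ∎

*Proof of Theorem 1.* Lemma 2, with the bound that is everywhere infinite, gives an optimal strategy. Apply Lemma 3 to the rule that selects the lexicographically least profile below its argument. ∎

## 7 Synthesis Technique

A bound is *regular* if it is eventually $\infty$ or its increments form an ultimately periodic word $xy^\omega$. We first prove that the optimal profile is regular, and then show how to find it.

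### Slopes and Greedy Words

A round game is *total* if every state has a move. The *core* of a round game is obtained by repeatedly deleting the states without moves and the moves with an edge to a deleted state. It is total. For infinite words, credits are infinite outside the core and agree with those of the core inside it.

Fix a total round game $\mathcal G$. Let the integer $W\ge1$ bound all its exit and edge costs, and put
$$C=(|V|+1)W,\qquad K=2C+W.$$
We keep these constants when we pass to subgames.

The *slope* $\lambda(v)\in[0,W]$ is the value at $v$ of the mean-payoff game in which the agent minimizes the average edge cost. For a word $w$ and a number $\mu$, define
$$u_\mu(i)=\sum_{j\le i}(w_j-\mu),\qquad D_\mu(w)=\sup_{i\ge 0}\,\big(-u_\mu(i)\big),$$
where $i$ ranges over the lengths of finite prefixes of $w$.

Take the strategies of (G2) and decompose paths into cycles and a simple remainder. From $v$, the agent can keep the cost of the first $j$ edges at most $\lambda(v)j+|V|W$ for all $j$. The environment can keep it at least $\lambda(v)j-|V|W$. Therefore
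$$D_{\lambda(v)}(w)-C\ \le\ \mathrm{cr}(w)(v)\ \le\ D_{\lambda(v)}(w)+C.\tag{2}$$

An infinite word $w$ is *greedy* if no infinite word $z<_{\rm lex}w$ has $\mathrm{cr}(z)\le\mathrm{cr}(w)$. We write $w^{>i}$ for $w$ without its first $i$ letters.

**Lemma 4.** *In a total round game, the following hold.*

1. *Suffixes of greedy words are greedy. Greedy words with equal credit vectors are equal.*
2. *If $w$ is greedy, its letters are at most $2W$, and no finite word $z<_{\rm lex}w_1\cdots w_{|z|}$ has $\mathrm{cr}(z)\le\mathrm{cr}(w)$.*
3. *If a finite word is lexicographically least among the words of its length with credit at most a vector $s$, then it is a prefix of a greedy word.*

*Proof.* Item 1 follows from the definition and the monotonicity of $T_d$.

Since $\mathrm{cr}(\varepsilon)\le W$, we have $T_{2W}(\mathrm{cr}(\varepsilon))=\mathrm{cr}(\varepsilon)$. By (1), appending $(2W)^\omega$ to a finite word leaves its credit unchanged. This gives item 2.

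For item 3, extend the word by always choosing the least letter that keeps the credit at most $s$. Such a letter exists, since $2W$ qualifies. By (1), the result is the least infinite word with credit at most $s$, so it is greedy. ∎

Thus, along a greedy word and for $\mu\in[0,W]$, the function $u_\mu$ changes by at most $2W$ per position.

By item 1, it would suffice to find two suffixes with equal credit vectors. Credits need not be bounded a priori, so we proceed by induction on the number of distinct slopes.

Let $\lambda$ be the largest slope of $\mathcal G$, and call the states of slope $\lambda$ *top* states. Let $\mathcal G^-$ be obtained by deleting the top states and all moves with an edge to them. The optimal mean-payoff strategy of the agent never leads to a state of larger slope. Hence $\mathcal G^-$ is total and its states keep their slopes. We write $\mathrm{cr}^-$ for its credits, which are at least the credits in $\mathcal G$. The game $\mathcal G^-$ may be empty, in which case its only greedy word is $0^\omega$.

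The next lemma says that top states are irrelevant while a large fall is still ahead.

**Lemma 5.** *Let $w$ be greedy in $\mathcal G$, and let $l<r<k$ be positions such that $u_\lambda(t)\ge u_\lambda(k)+K$ for all $t\in[l,r]$. Then $w_{l+1}\cdots w_r$ is a prefix of a greedy word of $\mathcal G^-$.*

*Proof.* By Lemma 4(1), we may assume $l=0$. Write $u=u_\lambda$ and $s_t=\mathrm{cr}(w^{>t})$. By (2),
$$s_t(v)\ge u(t)-u(k)-C\qquad\text{for top states }v\text{ and }t\le k.\tag{3}$$

We first show, by downward induction on $t\le r$, that every state $v$ of $\mathcal G^-$ satisfies
$$\mathrm{cr}^-(w_{t+1}\cdots w_r)(v)\le s_t(v).$$
Let $a$ be a minimizing move in $s_t(v)=T_{w_{t+1}}(s_{t+1})(v)$. If $a$ belongs to $\mathcal G^-$, the claim follows from $e(a)\le s_t(v)$ when $t=r$, and from the induction hypothesis when $t<r$. Otherwise $a$ has an edge to a top state, and (3) gives
$$s_t(v)\ge u(t+1)-u(k)-C-w_{t+1}\ge u(t)-u(k)-C-W.$$
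On the other hand, (2) and the hypothesis of the lemma give
$$\mathrm{cr}^-(w_{t+1}\cdots w_r)(v)\le u(t)-u(k)-K+C=u(t)-u(k)-C-W.$$
This completes the induction.

So $w_1\cdots w_r$ has credit at most $s_0$ in $\mathcal G^-$. Suppose that a lexicographically smaller word of the same length does too. Cut it just after the first difference, and call the result $z$. On the states of $\mathcal G^-$ we have $\mathrm{cr}(z)\le\mathrm{cr}^-(z)\le s_0$.

The word $z$ differs from a prefix of $w$ only in its last letter, which is nonnegative. So its function $u_\lambda$ never goes below $u(k)+K-W$. For a top state $v$, (2) and (3) now give
$$\mathrm{cr}(z)(v)\le-u(k)-K+W+C=-u(k)-C\le s_0(v).$$
Hence $\mathrm{cr}(z)\le\mathrm{cr}(w)$, contradicting Lemma 4(2). The result follows from Lemma 4(3) applied to $\mathcal G^-$. ∎

A *$\mu$-hill of height $H$* in a word consists of positions $i<j<k$ with
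$$u_\mu(j)\ge\max\{u_\mu(i),u_\mu(k)\}+H.$$
Reasoning about hills is familiar from one-counter automata (Valiant and Paterson 1975). Here Lemma 5 lets us view the upper part of a hill inside a game with fewer slopes.

**Lemma 6.** *Let $\mu\in[0,W]$ be at least every slope of a total round game $\mathcal G$. There is an integer $H\ge1$ such that no greedy word of $\mathcal G$ has a $\mu$-hill of height $H$.*

*Proof.* We use induction on the number of distinct slopes. For the empty game, take $H=1$.

*The case $\mu=\lambda$.* Let $H^-$ be the constant for $\mathcal G^-$ and $\lambda$, and put $H=H^-+K+2W$. Suppose that a greedy word has a $\lambda$-hill $i<j<k$ of height $H$. Put $\theta=u_\lambda(j)-H+K$, and let $[l,r]$ be the maximal interval around $j$ on which $u_\lambda\ge\theta$.

Then $i<l$, $r<k$ and $\theta\ge u_\lambda(k)+K$. By maximality, $u_\lambda(l)$ and $u_\lambda(r)$ are below $\theta+2W=u_\lambda(j)-H^-$. So $l<j<r$ is a $\lambda$-hill of height $H^-$. By Lemma 5, this hill occurs in a greedy word of $\mathcal G^-$, a contradiction.

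*The case $\mu>\lambda$.* Keep $H$ from the previous case, and put
$$N=(H+C+1)^{|V|},\qquad H'=H+2W+4WN+1.$$
Suppose that a greedy word $w$ has a $\mu$-hill $i<j<k$ of height $H'$. Let $t\le j$ be the first position after $i$ with $u_\mu(t)\ge u_\mu(i)+H$. Since $\lambda<\mu$, also $u_\lambda(t)\ge u_\lambda(i)+H$.

For all $t\le t_1<t_2$, we have $u_\lambda(t_1)-u_\lambda(t_2)<H$. Otherwise, whichever of $t$ and $t_1$ has the larger value of $u_\lambda$ would form a $\lambda$-hill of height $H$ with $i$ and $t_2$.

By (2), all suffixes from position $t$ on have credits at most $H+C$. So two of the positions $t,\dots,t+N$ have the same credit vector. By Lemma 4(1), they have the same suffix. Hence $w$ is periodic from position $t+N$ on, with period at most $N$.

Between any two positions from $t$ on, at most $2N$ letters remain after removing full periods. If the change of $u_\mu$ over a period is nonnegative, $u_\mu$ therefore never falls by more than $4WN$ from $t$ on. Otherwise it never rises by more than $4WN$. But it rises by more than $4WN$ from $t$ to $j$, and falls by more than $4WN$ from $j$ to $k$. This contradiction shows that $H'$ works for $\mu$. ∎

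**Lemma 7.** *Every greedy word of a total round game is ultimately periodic.*

*Proof.* We again use induction on the number of slopes. The empty game is immediate. Let $w$ be greedy, and let $H$ be the constant of Lemma 6 for $\mu=\lambda$.

Suppose $D=D_\lambda(w)$ is finite. If $u_\lambda(j)-u_\lambda(k)\ge H+D$ for some $j<k$, then $u_\lambda(j)\ge H$, and $0<j<k$ is a hill of height $H$. So $D_\lambda(w^{>j})\le H+D$ for all $j$. By (2), the credit vectors of the suffixes are bounded. Two of them coincide, and Lemma 4(1) applies.

Suppose $D$ is infinite. By (2), every suffix has infinite credit at every top state. So a strategy that witnesses a finite credit for $w$ avoids the top states, and $\mathrm{cr}^-(w)=\mathrm{cr}(w)$ on $\mathcal G^-$. Consequently, $\mathrm{cr}^-(z)\le\mathrm{cr}^-(w)$ implies $\mathrm{cr}(z)\le\mathrm{cr}(w)$. Thus $w$ is greedy in $\mathcal G^-$, and the induction hypothesis applies. ∎

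### Computing an Optimal Strategy

We return to the round game of the arena, and let $W$ bound all its costs.

**Lemma 8.** *Given a state $v$ and a regular bound $g$, one can decide whether $g$ is (i) realizable, (ii) the lexicographically least profile, and (iii) a minimal profile at $v$. If $g$ is realizable, one can compute a finite-state strategy that realizes it.*

*Proof.* For (i), we use Lemma 1. Credits of finite words are computed by the recurrence. The credits of the suffixes of $xy^\omega$ are the least credits in a finite energy game. Its states record the position in $xy$, an edge has weight $d-c$ when the current letter is $d$, and each move $a$ has an additional edge of weight $-e(a)$ to a safe sink. States without moves are losing. So (G3) applies. The realizing strategy stores the position in $xy$ and a minimizing move, and updates both at each fault.

Now let $g$ be realizable. It fails (iii) exactly when lowering a single value $g(k)$ by one gives a realizable bound. It fails (ii) exactly when doing so and setting all later values to $\infty$ gives a realizable bound. To see that these tests are complete, take for $k$ the first position where a better profile differs from $g$.

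If $g$ is eventually infinite, there are finitely many tests. At its first infinite value, "lowering" means substituting any finite value. This is decidable because $\mathrm{cr}(\varepsilon)$ is computable and $T_d(\mathrm{cr}(\varepsilon))$ is the same for all $d\ge2W$.

If $g$ has increments $xy^\omega$, all but finitely many tests have the form
$$T_x\big(T_y^{\,i}(\mathrm{cr}(z))\big)(v)\le g(0),\qquad i\ge0,$$
where $z$ ranges over a finite set of finite or ultimately periodic words. For each $z$, compute the iterates until $T_y^{\,i}(\mathrm{cr}(z))\le T_y^{\,j}(\mathrm{cr}(z))$ for some $i<j$. This happens by Dickson's lemma for vectors over $\mathbb N_\infty$. By monotonicity, every iterate from $j$ on lies above an earlier one. So it suffices to test the exponents below $j$. ∎

> **Algorithm 1: SynthOptimal$(\mathcal P,\Psi)$**
>
> 1. Build the arena and its round game.
> 2. Enumerate the regular bounds $g$ until test (ii) of Lemma 8 succeeds at $v_0$.
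> 3. Return $g$ and a finite-state strategy that realizes it.

**Theorem 2.** *For every domain with a counting specification, the optimal profile is regular. Algorithm 1 terminates and returns this profile together with a finite-state optimal strategy.*

*Proof.* Suppose the optimal profile $g$ is finite everywhere. By Lemma 1, its increments form the least infinite word $w$ with $\mathrm{cr}(w)(v_0)\le g(0)$. This word is greedy in the core, so it is ultimately periodic by Lemma 7. If $g$ is not finite everywhere, it is regular by definition. The rest follows from Lemma 8. ∎

### Computing a Pareto-Adaptive Strategy

**Lemma 9.** *Below every regular bound $g$ realizable at $v$ there is a regular minimal profile.*

*Proof.* Let $\zeta$ be the *rate* of $g$, that is, the average increment over its period, or $\infty$ if $g$ is eventually infinite. Let $q$ be the lexicographically least profile below $g$. If $q$ is eventually infinite, we are done. Otherwise, let $w$ be its word of increments. Slopes below refer to the core.

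*Suppose $g-q$ is bounded.* By (2), the suffixes of $w$ have uniformly bounded credits at states of slope at most $\zeta$, and infinite credits at all other states. So there are only finitely many triples
$$\big(\text{increments of }g\text{ after position }i,\quad g(i)-q(i),\quad\mathrm{cr}(w^{>i})\big).$$
The triple determines $w^{>i}$. Indeed, $w^{>i}$ is the least word that has credit at most the third component and continues $q(0),\dots,q(i)$ below $g$. Hence two suffixes coincide, and $q$ is regular.

*Suppose $g-q$ is unbounded.* Take a round-game strategy that witnesses $\mathrm{cr}(w)(v)\le q(0)$, and let $\Lambda$ be the largest slope of a state it can visit. Such a state has finite credit for some suffix of $w$. By (2), $q(k)-\Lambda k$ is bounded below, so $\Lambda<\zeta$.

Switching to the optimal mean-payoff strategy after $i$ rounds realizes the regular bound
$$g'(k)=\begin{cases}q(k)&k<i,\\ q(i)+C+\lceil\Lambda(k-i)\rceil&k\ge i.\end{cases}$$
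We choose $i$ so that $g'\le g$. If $\zeta=\infty$, take $i$ with $g(i)=\infty$. Otherwise there is a constant $B$ with $g(k)-g(i)\ge\Lambda(k-i)-B$ for all $i\le k$, and we take $i$ with $g(i)-q(i)\ge B+C+1$.

Now repeat the argument with $g'$, whose rate is $\Lambda$. Each repetition of the second case lowers the rate within the finite set of slopes, so the process ends. ∎

**Theorem 3.** *From a domain with a counting specification, one can construct a program that computes a Pareto-adaptive strategy.*

*Proof.* Start with the output of Algorithm 1. Given a regular promise, enumerate the regular bounds below it until test (iii) of Lemma 8 succeeds. The search ends by Lemma 9. Regular bounds can be shifted and compared effectively. So this is a computable revision rule, and Lemma 3 applies. ∎

Full adaptivity is also computable when the environment hierarchy is cut off.

**Proposition 1.** *Restrict all profiles to the environment tiers $0,\dots,m$. Then some adaptive strategy can be executed in time polynomial in $m$ and the size of the arena per step.*

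*Proof.* Lemma 3 holds unchanged for restricted profiles. The least profile $q$ below a promise $g$ is found one value at a time. The value $q(k)$ is the least $t$ for which $q(0),\dots,q(k-1),t,g(k+1),\dots,g(m)$ is a realizable bound. If finite, it is at most $(k+1)W$, so binary search applies. By the proof of Lemma 1, each test solves $m+1$ games of type (G1) on the arena. These games also provide the strategy. ∎

## 8 Uncomputability of Adaptive Strategies

We now show that the cut-off in Proposition 1 is necessary. Two disjoint sets are *recursively inseparable* if no computable set contains one and avoids the other.

**Theorem 4.** *There is a fixed domain with a counting specification, whose only objective is $\Diamond\mathit{goal}$ and whose monitors inspect only the last state, such that no adaptive strategy is computable. Its optimal profile is $k\mapsto7k+4$.*

We represent two counters as the distances of a profile from a floor and from a ceiling. The floor comes from another branch of the execution, and the ceiling comes from the promise. The gap between them keeps growing, so we need counter machines whose counter sum grows at every step.

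### Expanding Machines

An *expanding machine* has two counters $c_1,c_2$. Each nonhalting state tests one counter, and has a *zero* instruction and a *nonzero* instruction. An instruction specifies the next state and adds one of
$$(1,0),\quad(0,1),\quad(-1,2),\quad(2,-1)$$
to the counters. A counter may be decreased only by the nonzero instruction of a state that tests it. There are two halting states, 0 and 1. Each has a single instruction, which loops with effect $(0,1)$.

**Lemma 10.** *There is an expanding machine for which the sets*
$$X_b=\{t\in\mathbb N:\text{the run from }(c_1,c_2)=(0,t+1)\text{ reaches halting state }b\},\qquad b=0,1,$$
*are recursively inseparable.*

*Proof.* We adapt the prime-power coding of Minsky (1967). Take recursively inseparable, recursively enumerable sets $A_0,A_1$. Take a register machine that, with $x$ in its first register and 0 in the others, halts in state $b$ exactly when $x\in A_b$. Assign distinct primes $\rho_i$ to its registers, with $\rho_1=2$, and choose a prime $P>2\max_i\rho_i$. We represent register values $x_i$ by any number $Y=P^j\prod_i\rho_i^{x_i}$.

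A *pass* empties a source counter holding $Y$ and leaves $Y\alpha/\beta$ in the other counter, where $\beta$ divides $Y$ and $\alpha>2\beta$. It repeats the following while the source is nonzero. First, it adds 1 to the target $\alpha-2\beta$ times. Then, $\beta$ times, it takes 1 from the source and adds 2 to the target. The finite control tracks the target modulo $\prod_i\rho_i$, so it learns which registers are zero.

We begin with a pass of factor $P$. An increment of register $i$ is a pass of factor $P\rho_i$, and a decrement is a pass of factor $P/\rho_i$. A step that changes no register is a pass of factor $P$. Since every instruction must have an effect, the instruction that detects the end of a pass performs the first addition of the next pass.

Then $2^x-1\in X_b$ iff $x\in A_b$, which proves the lemma. ∎

### The Domain

The state $\mathit{goal}$ is absorbing, without faults or costs. The fluents of each state record the cost of the last step and whether it was a fault, so the monitors need only inspect the last state. Only strategies with finite profiles will matter, and these stop in $\mathit{goal}$ and nowhere else.

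We describe every profile or bound $g$ by its *excess* $k\mapsto g(k)-6k$. This preserves both orders. Put
$$L_t(k)=2t+k+4.$$

An *option* $[e,\Delta]$ is an action with two reactions. One is not a fault, costs $e$, and leads to $\mathit{goal}$. The other is a fault, costs $6+\Delta$, and leads to a designated state. We always have $0\le e\le4$ and $\Delta\ge-2$.

A *track* is a part of the domain in which all actions are options. On a track, a strategy is a sequence of options $[e_0,\Delta_0],[e_1,\Delta_1],\dots$. Since $6+\Delta_k+e_{k+1}\ge e_k$, an additional fault never lowers the cost. So its profile has excess
$$k\mapsto\Delta_0+\dots+\Delta_{k-1}+e_k .$$

The domain has the following tracks.

- The *line* repeats $[4,1]$. Its excess is $L_0$.
- The *floor* alternates $[1,0]$ and $[0,0]$. Its excess is $1,0,1,0,\dots$.
- The *ramp* has one state, with a *fast* option $[2,2]$ and a *slow* option $[3,1]$.
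- For $b=0,1$, *copy $b$* follows the control graph of the machine of Lemma 10. The agent may select either instruction of the current state. An instruction that adds $\delta$ to $c_1$ is executed as two consecutive options $[e,0],[e',2\delta]$, with $(e,e')$ given by the table.

| Instruction | $(e,e')$ |
|---|---|
| test of $c_1$, zero | $(1,0)$ |
| test of $c_1$, nonzero | $(0,1)$ |
| test of $c_2$, zero | $(2,2)$ |
| test of $c_2$, nonzero | $(1,4)$ |
| halting state $b$ | $(1,1)$ |
| halting state $1-b$ | $(2,2)$ |

Three further states connect the tracks. Their transitions are not faults and cost 0, with one stated exception.

- The initial state $\mathit{start}$ has one action. The environment moves to the line or to $\mathit{wait}$.
- The state $\mathit{wait}$ has one action. The environment moves to the ramp, moves to $\mathit{choose}$, or stays in $\mathit{wait}$ by a fault of cost 5.
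- The state $\mathit{choose}$ has actions $b=0,1$. The environment then moves to the floor or to the beginning of copy $b$.

### Correctness

Let $Z_{t,b}$ be the excess of the profile at $\mathit{choose}$ obtained by playing $b$ and then following the true run of the machine from $(0,t+1)$.

**Lemma 11.** *We have $Z_{t,b}(k)\le\min\{2k+2,L_t(k)\}$. Among the profiles at $\mathit{choose}$ that start with action $b$ and lie below $L_t$, the lexicographically least is $Z_{t,b}$. If $t\in X_b$, then $Z_{t,b}<_{\rm lex}Z_{t,1-b}$.*

*Proof.* After $j$ instructions of the true run, $c_1+c_2=t+1+j$, and the values $\Delta$ sum to $\eta=2c_1\le4j$. Hence
$$L_t(2j)=\eta+2c_2+2,\qquad L_t(2j+1)=\eta+2c_2+3.$$
Because of the floor, the next instruction gives the pair
$$\big(\max\{\eta+e,1\},\ \eta+e'\big)$$
at positions $2j$ and $2j+1$. The two upper bounds now follow from the table, since the true run uses $e'=4$ only when $c_2\ge1$.

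Consider the first instruction at which another strategy leaves the true run. The two profiles agree before position $2j$, and then continue as follows.

| Tested counter | True instruction | Other instruction |
|---|---|---|
| $c_1=0$ | $(1,0)$ | $(1,1)$ |
| $c_1>0$ | $(\eta,\eta+1)$ | $(\eta+1,\eta)$ |
| $c_2>0$ | $(\eta+1,\eta+4)$ | $(\eta+2,\eta+2)$ |
| $c_2=0$ | $(\eta+2,\eta+2)$ | $(\eta+1,\eta+4)$ |

In the first three rows, the deviation is lexicographically worse. In the last row, it exceeds $L_t(2j+1)=\eta+3$.

Finally, if $t\in X_b$, the two copies agree until the machine halts. The next value is $\eta+1$ in copy $b$ and $\eta+2$ in the other copy. ∎

The environment supplies the input $t$ by committing $t$ faults in $\mathit{wait}$. An adaptive strategy tightens its promise after each of them, which could erase the input. The ramp prevents this. Define
$$R_t(k)=\begin{cases}2k+2&k\le2t,\\ L_t(k)&k>2t.\end{cases}$$
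Then $Z_{t,b}\le R_t\le L_t$. Moreover,
$$R_{t+j}(k-j)-j\le R_t(k)\qquad\text{for }0\le j\le k.\tag{4}$$
For $k\le2t$, the left side of (4) is $2k+2-3j$. For $k>2t$, it is at most $L_{t+j}(k-j)-j=L_t(k)$.

**Lemma 12.** *The lexicographically least profile at $\mathit{wait}$ below $L_t$ is $R_t$.*

*Proof.* First consider the ramp. Suppose the fast option is used $j$ times in the first $k$ rounds. The excess at $k$ is then $k+j+2$ if the next option is fast, and $k+j+3$ if it is slow. Using the fast option $2t+1$ times and the slow option from then on gives $R_t$.

A lexicographically smaller profile must use the fast option a $(2t+2)$-th time. After that, the slow option exceeds $L_t$, and after one more use the fast option does too. So $R_t$ is the least profile of the ramp below $L_t$. Every profile at $\mathit{wait}$ lies above a profile of the ramp. Hence none below $L_t$ is lexicographically smaller than $R_t$.

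It remains to realize $R_t$ at $\mathit{wait}$. If the environment leaves after $j$ faults, the agent realizes $R_{t+j}$ on the ramp and $Z_{t+j,0}\le R_{t+j}$ at $\mathit{choose}$. Those $j$ faults contribute excess $-j$, so (4) gives the claim. ∎

*Proof of Theorem 4.* Every profile at $\mathit{start}$ lies above $L_0$ because of the line, and $L_0$ is realizable by Lemma 12. So the optimal profile has excess $L_0$, which means that it is $7k+4$.

Let $\sigma$ be adaptive, and let $h_t$ be the history that enters $\mathit{wait}$ and has $t$ faults there. We show by induction that the promise at $h_t$, viewed as a bound at $\mathit{wait}$, lies between $R_t$ and $L_t$. For $t=0$, the promise is $L_0$. If the claim holds for $t$, then $\sigma$ has profile $R_t$ at $h_t$ by Lemma 12. The promise at $h_{t+1}$ is therefore $k\mapsto R_t(k+1)+1$. This is at least $R_{t+1}(k)$ by (4), and at most $L_t(k+1)+1=L_{t+1}(k)$.

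Now let the environment move from $h_t$ to $\mathit{choose}$. The promise there is $R_t$, which lies below $L_t$ and above both $Z_{t,0}$ and $Z_{t,1}$. By Lemma 11, $\sigma$ plays $b$ whenever $t\in X_b$. So the set of all $t$ for which $\sigma$ plays 0 separates $X_0$ from $X_1$. By Lemma 10, $\sigma$ is not computable. ∎

Affine bounds are the robustness requirements of Bloem et al. (2009). Lemmas 10 and 11, with $\mathit{choose}$ as the initial state, show that Theorem 2 fails if one such requirement is added.

**Corollary 1.** *For a fixed domain and counting specification, no algorithm can, given $t$, output the first action of a strategy whose profile is lexicographically least among the profiles below $k\mapsto7k+2t+4$.*

## 9 Conclusion and Future Work

We combined multi-tier goals and multi-tier environments in the case where both hierarchies are infinite and generated by counting. One finite-state strategy gives the lexicographically optimal guarantee for all tiers, and a computable strategy can also keep its guarantee Pareto-optimal throughout the execution. Lexicographic adaptation is computable for every finite cut-off of the environment hierarchy, but in general not for the whole hierarchy.

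Three questions remain open. First, Algorithm 1 works by enumeration, and we have not determined the complexity of the problem it solves. Second, we do not know whether Pareto-adaptive strategies can always be finite-state. Third, our results do not cover environment hierarchies given by arbitrary formulas, or the additional requirement of keeping unenforceable objectives attainable.
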